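# Exact Error Exponents for Two-Arm Tests under the Urn Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Urn Bandit (UNB) of Yang, Yan and Jiang samples an inferior arm polynomially often, while UCB samples it only logarithmically often. This suggests that UNB supports far more powerful tests. We determine how fast the type II error actually decays. The setting is two arms, fixed initial weights, a constant batch size, and i.i.d. reward vectors in $[0,1]^2$ with positive means and arbitrary cross-arm dependence. The UNB Wald test has error $n^{-\kappa+o(1)}$, with an explicit finite $\kappa$. We also find the best exponent among all level-$\alpha$ tests, and one test that attains it at every such alternative. Under UCB1 the $Z$-test has error at most $n^{-4+o(1)}$. For natural Bernoulli examples with unit initial weights, it is therefore eventually more powerful than every level-$\alpha$ test based on UNB data. Finally, a slowly growing offset in the urn weights achieves any error rate $\exp(-n^{o(1)})$ while keeping the allocation exponent of UNB. On Bernoulli arms, no design with that allocation exponent can do better.

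## 1 Introduction

An adaptive experiment should assign few subjects to an inferior treatment and still detect that it is inferior. These aims compete, so designs are compared by both allocation and power.

The randomly reinforced urn selects each arm with probability proportional to its accumulated reward (Durham et al., 1998). For means $\mu_1>\mu_2$, May and Flournoy (2009) showed that the inferior arm is sampled of order $n^{\mu_2/\mu_1}$ times, and they described the Wald statistic conditionally on the random limiting factor. Zhang et al. (2008) found the law of that factor and treated several arms. Yang et al. (2026) introduced the UNB process, which allows batches and dependent arms, and developed sequential tests for it. These limit theorems show that the power tends to one, but give no rate.

Rare events have been studied separately for bandits and for branching processes. The regret of UCB algorithms has polynomial tails (Audibert et al., 2009; Fan and Glynn, 2021). A branching process stays small most cheaply by delaying its growth (Mörters and Ortgiese, 2008), and the limit of a diagonal urn can have infinite mean (Janson, 2024, Example 14.2). To our knowledge, the error exponents of tests under a reinforced urn have not been determined, even for single draws.

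We ask **how powerful a test based on UNB data can be.** Corollary 3.5 of Yang et al. (2026) compares noncentrality parameters of orders $n^{\mu_2/(2\mu_1)}$ and $\sqrt{\log n}$, and concludes that UNB is eventually more powerful than UCB. Those parameters describe typical runs. We show that the errors come from rare runs in which one arm is almost never drawn, and that the ranking can be reversed. For two arms with bounded i.i.d. rewards, our contributions are as follows.

(i) We find the exact exponent of the Wald test and of every other test that compares sample means (Theorem 3.1).

(ii) We find the optimal exponent among all tests, an analogue of Stein's lemma at speed $\log n$ (Theorem 3.2). We then compare both exponents with UCB1 (Theorem 3.3 and Table 1).

(iii) We determine the error rates compatible with the allocation exponent $\mu_2/\mu_1$ on Bernoulli arms, and attain them with a modified urn (Theorem 4.1).

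Section 2 gives the model and Section 3 the exponents. Section 4 treats design and sequential testing, and Section 5 discusses limitations. All proofs are in the appendices.

**Table 1.** Exponents of the type II error for independent Bernoulli arms and initial weights $(1,1)$. Larger is better. The means are those simulated by Yang et al. (2026).

| $(\mu_1,\mu_2)$ | UNB, Wald test | UNB, best level-$\alpha$ test | UCB1, $Z$-test |
|---|---|---|---|
| $(0.6,0.4)$ | 1.30 | 2.29 | at least 4 |
| $(0.8,0.6)$ | 1.16 | 2.68 | at least 4 |

## 2 Urn Bandit Process and Test Problem

### 2.1 The UNB Process

Arm $k\in\{1,2\}$ starts with weight $R_{0k}=r_k$. Put $T_n=R_{n1}+R_{n2}$ and $Z_{nk}=R_{nk}/T_n$. At stage $n$, given the past $\mathcal F_{n-1}$,
$$
(X_{n1},X_{n2})\sim\mathrm{Multinomial}(N;Z_{n-1,1},Z_{n-1,2}),\qquad R_{nk}=R_{n-1,k}+\sum_{q=1}^{X_{nk}}\xi_{nk,q}.
$$
The counts are drawn independently of the rewards of stage $n$. The data are the counts and the rewards $\xi_{nk,q}$ with $q\le X_{nk}$.

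**Assumption 1.** The batch size $N\ge1$ and the weights $r_1,r_2>0$ are constants. The vectors $\boldsymbol\xi_n^{(q)}=(\xi_{n1,q},\xi_{n2,q})$ are i.i.d. copies of $(\xi_1,\xi_2)$, which has an arbitrary law $\nu$ on $[0,1]^2$.

Let $\nu_k$ be the law of $\xi_k$, and write
$$
\mu_k=\mathbb E\xi_k,\qquad p_k=\mathbb P(\xi_k>0),\qquad S_{nk}=\sum_{t\le n}X_{tk}.
$$
Let $Y_{k,1},Y_{k,2},\dots$ be the successive observed rewards of arm $k$, and let $\bar Y_k(s)$ be the mean of the first $s$. Each sequence is i.i.d., because a reward is selected before it is seen. The two sequences need not be independent.

### 2.2 Hypotheses and Tests

We test $H_0:\mu_1\le\mu_2$ against $H_1:\mu_1>\mu_2$ after $n$ stages.

**Assumption 2.** The alternative is fixed, with $\mu_2>0$ and $\Delta=\mu_1-\mu_2>0$.

Let $\beta_n$ be the probability of accepting $H_0$ under this alternative. A test has *exponent* $\kappa$ if $-\log\beta_n/\log n\to\kappa$.

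Put $\widehat\Delta_n=\bar Y_1(S_{n1})-\bar Y_2(S_{n2})$. A *mean-comparison test* accepts if some $S_{nk}=0$. Otherwise, for some fixed function $\gamma(s)\downarrow0$, it
$$
\text{rejects if }\ \widehat\Delta_n>\gamma(S_{n1})+\gamma(S_{n2}),\qquad \text{accepts if }\ \widehat\Delta_n<-\gamma(S_{n1})-\gamma(S_{n2}).
$$
Between these thresholds its decision is arbitrary.

This class contains the $Z$-test and the test $\Psi_n>z_\alpha$ of Yang et al. (2026). We read both as "the estimated difference exceeds $z_\alpha$ standard errors", with a negative variance estimate replaced by zero. Their estimated means differ from $\bar Y_k$ by at most $r_k/S_{nk}$ and their estimated covariances are bounded, so $\gamma(s)=C/\sqrt s$ works.

The class also contains the test that rejects exactly when both arms have been drawn and
$$
\widehat\Delta_n>\gamma_\alpha(S_{n1})+\gamma_\alpha(S_{n2}),\qquad \gamma_\alpha(s)=\sqrt{\frac{\log(30s^2/\alpha)}{2s}}. \tag{1}
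$$
By Hoeffding's inequality and a union bound over $s$, this test has level $\alpha\in(0,1)$ for every $n$ and every allocation rule.

## 3 Error Exponents and Power

### 3.1 The Exponent of the Wald Test

Define
$$
\theta^*=\sup\{\theta\ge0:\mathbb Ee^{\theta(\xi_2-\mu_1)}\le1\}\in(0,\infty],\qquad \tilde p_2=1-(1-p_2)e^{-\theta^*\mu_1}.
$$
The Cramér root $\theta^*$ is finite exactly when $\mathbb P(\xi_2>\mu_1)>0$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Under UNB, every mean-comparison test has exponent*
$$
\kappa=\min\Big\{\frac{r_1p_1}{\mu_2},\ \frac{r_2\tilde p_2}{\mu_1}\Big\}.
$$

The two terms correspond to two ways of failing. In the first, the better arm never receives a positive reward. In the second, when $\tilde p_2<1$, the worse arm returns a run of zeros of logarithmic length, which keeps its weight small. A late burst of high rewards then lifts its sample mean above $\mu_1$. This is polynomially more likely than never drawing that arm.

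The exponent depends on neither the batch size nor the dependence between arms. The convention of accepting when $S_{nk}=0$ is used only if $p_1=1$ or $\tilde p_2=1$, so it plays no role for nondegenerate Bernoulli arms.

### 3.2 The Optimal Exponent

A test may also use the allocations and the order of the rewards. Define $\kappa^*=r_1I/\mu_2\in(0,\infty]$, where
$$
I=\begin{cases}-\log\mathbb P(\xi_1=0),&N=1,\\[2pt] \mathbb E\big[-\log\mathbb P(\xi_1=0\mid\xi_2)\big],&N\ge2.\end{cases}
$$

Call stage $t$ *marked* if $X_{t1}=1$. Let $M_t$ count the marked stages up to $t$. Its compensator is
$$
G_t=\sum_{s<t}NZ_{s1}Z_{s2}^{N-1}.
$$
If $N\ge2$, the whole vector $\boldsymbol\xi_t^{(1)}$ is observed at a marked stage, and we call these vectors $V_1,V_2,\dots$. If $N=1$, put $V_i=Y_{1,i}$.

**Algorithm 1.** Set $\delta_n=(1+\log n)^{-1/2}$ and $z=\exp\{-3[\log(1/Z_{02})+N/r_2]/\alpha\}$. Reject $H_0$ if any of the following holds.

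- **(R1)** $Z_{t2}\le z$ for some $t\le n$.
- **(R2)** Test (1) rejects.
- **(R3)** $M_t<(1-\delta_n)G_t-\delta_n^{-1}\log(3/\alpha)$ for some $t\le n$.
- **(R4)** $N\ge2$ and, for some $1\le s\le M_n$, the empirical distribution function of the second coordinates of $V_1,\dots,V_s$ differs from that of $Y_{2,1},\dots,Y_{2,S_{n2}}$ by more than $\gamma_\alpha(s)+\gamma_\alpha(S_{n2})$ in supremum norm.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $\nu^0$ be the law of $(0,\xi_2)$, which belongs to $H_0$.*

*(a) If the rejection probability of a test under $\nu^0$ has upper limit less than one, then*
$$
\limsup_{n\to\infty}\frac{-\log\beta_n}{\log n}\le\kappa^*.
$$

*(b) For every $n$, Algorithm 1 has level $\alpha$ over all laws on $[0,1]^2$ with $\mu_1\le\mu_2$. It has exponent $\kappa^*$ at every alternative satisfying Assumption 2.*

For independent Bernoulli arms, $\kappa^*=(r_1/\mu_2)\log\{1/(1-\mu_1)\}$. If $N\ge2$ and $\mathbb P(\xi_1=0\mid\xi_2)$ is not constant, Jensen's inequality shows that $\kappa^*$ is strictly larger than for independent arms with the same marginals. Thus batching and cross-arm dependence together improve the optimal exponent, though neither does so alone.

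Rules (R3) and (R4) reject on events that are unlikely under every law, like the typical-set test in Stein's lemma. Their purpose is to show that part (a) is sharp.

### 3.3 Comparison with UCB

UCB1 (Auer et al., 2002) pulls each arm once. In each later round $t$, it pulls an arm maximizing $\bar Y_k(S_{t-1,k})+\sqrt{2\log t/S_{t-1,k}}$. Running it for $Nn$ rounds instead of $n$ does not change any exponent.

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold. Under UCB1, every mean-comparison test satisfies $\beta_n\le n^{-4+o(1)}$. If $p_1<1$, it also satisfies $\beta_n\ge n^{-c-o(1)}$ with $c=2\mu_2^{-2}\log\{1/(1-p_1)\}$.*

Combining the three theorems gives the following comparison.

**Corollary 3.4.** *Suppose that Assumptions 1 and 2 hold, and use a mean-comparison test under UCB1.*

*(a) If $\kappa<4$, for example if $r_2<4\mu_1$, then $\beta_n^{\rm UCB}/\beta_n^{\rm UNB}\to0$ for every mean-comparison test under UNB.*

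*(b) If $\kappa^*<4$, the same holds for every level-$\alpha$ test under UNB.*

*(c) If $p_1<1$ and $\min(r_1,r_2)$ is large enough, then $\beta_n^{\rm UNB}/\beta_n^{\rm UCB}\to0$ for every mean-comparison test under UNB.*

Both rows of Table 1 satisfy (b). Hence the power ranking in Corollary 3.5 of Yang et al. (2026) does not hold in general, with power meaning the probability of rejection. Their orders for the noncentrality parameters are unaffected.

**Remark 1.** If the initial weights are burn-in reward totals, conditioned to be positive, Theorem 3.1 applies given the burn-in. For independent nondegenerate Bernoulli arms, the weights $(1,1)$ have positive probability for every fixed burn-in length. No such burn-in can therefore improve the Wald exponents in Table 1.

## 4 Design and Sequential Testing

### 4.1 An Urn with a Growing Offset

Larger initial weights increase $\kappa$ but leave it finite. This suggests a growing supplement, in the spirit of immigrated urns (Zhang et al., 2011). Let $0\le b_n\uparrow\infty$ with $b_n=n^{o(1)}$. The *offset urn* uses
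$$
Z_{nk}=\frac{R_{nk}+b_n}{T_n+2b_n}.
$$

**Theorem 4.1.** *(a) Suppose that Assumptions 1 and 2 hold. Under the offset urn,*
$$
\frac{\log S_{n2}}{\log n}\xrightarrow{\ \mathbb P\ }\frac{\mu_2}{\mu_1},\qquad \mathbb ES_{n2}=n^{\mu_2/\mu_1+o(1)}.
$$
*Every mean-comparison test satisfies $\beta_n\le\exp(-cb_{\lfloor n/2\rfloor})$ for some $c>0$ and all large $n$.*

*(b) Consider any allocation rule and test for independent Bernoulli arms. Suppose that, whenever $0<\mu_1<\mu_2<1$, the rejection probability has upper limit less than one and $\mathbb P(S_{n1}\le n^{\mu_1/\mu_2+\varepsilon})\to1$ for every $\varepsilon>0$. Then $\beta_n\ge\exp(-n^{o(1)})$ whenever $0<\mu_2<\mu_1<1$.*

Given positive numbers $g_n=n^{o(1)}$, take $b_n=\log(n+2)\max_{m\le2n+1}(1+g_m)$. The level-$\alpha$ test (1) then has $\beta_n\le e^{-g_n}$ for large $n$. So the offset urn attains every rate that part (b) permits.

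### 4.2 Duration of Sequential Tests

The same rare runs affect the average sample number.

**Corollary 4.2.** *Suppose that Assumption 1 holds and $\mu_1,\mu_2>0$. Under UNB, the first stage by which both arms have been drawn has finite mean if and only if $r_1>\mu_2$ and $r_2>\mu_1$.*

If either inequality fails, every sequential test that needs a draw from each arm after initialization has infinite average sample number.

## 5 Discussion

The type II error of the UNB Wald test is governed by the initial weights, which do not appear in the almost sure growth exponents. A slowly growing offset makes the error superpolynomially small without changing the allocation exponent.

Our results concern fixed alternatives as $n\to\infty$, so they do not contradict simulations at moderate sample sizes. We have not treated more than two arms, drifting means or unbounded rewards. For UCB1 we give bounds rather than the exact exponent.

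## Appendix A Technical Results

Throughout, $L=\log n$. A probability is *negligible* if it is $O(n^{-a})$ for every $a$. Besides standard martingale facts, we use the following results.

- **Hoeffding's inequality.** For i.i.d. variables in $[0,1]$, $\mathbb Ee^{\lambda(Y-\mu)}\le e^{\lambda^2/8}$. A one-sided deviation $x$ of the mean of $s$ such variables has probability at most $e^{-2sx^2}$.
- **The DKW inequality** (Massart, 1990). The empirical distribution function satisfies $\mathbb P(\|F_s-F\|_\infty>x)\le2e^{-2sx^2}$.
- **Sanov's upper bound** (Dembo and Zeitouni, 1998, Section 6.2). For the empirical law $\hat\nu_s$ of an i.i.d. sample from $\nu$ and a weakly closed set $U$, we have $\limsup_s s^{-1}\log\mathbb P(\hat\nu_s\in U)\le-\inf_U\mathrm{KL}(\cdot\|\nu)$. The function $\mathrm{KL}(\cdot\|\nu)$ is weakly lower semicontinuous.

In this appendix Assumption 1 holds, $\{j,k\}=\{1,2\}$ and $\mu_j>0$. Put $A_{nk}=N\sum_{t<n}Z_{tk}$.

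**Lemma A.1.** *If $f\ge0$ and $\int f\,d\nu_k=1-w\le1$, then $e^{wA_{nk}}\prod_{i\le S_{nk}}f(Y_{k,i})$ is a supermartingale. This holds for any predictable selection probabilities.*

*Proof.* With $Z=Z_{n-1,k}$, the factor contributed by stage $n$ has conditional mean $e^{NwZ}(1-wZ)^N\le1$. ∎

While arm $k$ is rarely drawn, the total weight is nearly deterministic.

**Lemma A.2.** *Fix $\varepsilon\in(0,1)$. Outside an event of negligible probability,*
$$
|T_t-N\mu_jt|\le t^{2/3}\quad\text{for all }t\in[n^\varepsilon,n]\text{ with }S_{tk}\le L^2. \tag{2}
$$
*If (2) holds and $S_{nk}\le L^2$, then, uniformly in $n^\varepsilon\le a\le b\le n$,*
$$
\sum_{a\le t<b}\frac N{T_t}=\frac{\log(b/a)}{\mu_j}+o(1). \tag{3}
$$

*Proof.* By Hoeffding's inequality, outside a negligible event, $|\sum_{i\le s}Y_{j,i}-\mu_js|\le s^{0.6}$ for all $s\ge n^\varepsilon/2$. Apply this with $s=Nt-S_{tk}$. Arm $k$ contributes $O(L^2)$ to $T_t$, which gives (2). Summation gives (3). ∎

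The next lemma gives the upper bounds in Theorem 3.1.

**Lemma A.3.** *Let $f\ge0$ be bounded with $\int f\,d\nu_k\le1$, and put $\Pi_n=\prod_{i\le S_{nk}}f(Y_{k,i})$. For every fixed $K$,*
$$
\mathbb E[\Pi_n;\,S_{nk}\le KL]\le n^{-r_k\{1-(1-p_k)f(0)\}/\mu_j+o(1)}.
$$

*Proof.* Fix $\varepsilon<1/2$ and let $m=\lceil n^{1-\varepsilon}\rceil$. On $\{S_{nk}\le KL\}$, the product $\Pi_n$ is bounded by a power of $n$. We may therefore discard the exceptional event of Lemma A.2. Let $H$ be a large constant.

If $R_{mk}>H$, then (3) gives $A_{nk}\ge H(\varepsilon L/\mu_j-1)$. Lemma A.1 applied to $f/2$ gives $\mathbb E[\Pi_n2^{-S_{nk}}e^{A_{nk}/2}]\le1$. This case thus contributes at most
$$
2^{KL}\exp\{-H(\varepsilon L/\mu_j-1)/2\}.
$$
For large $H$, this is below any prescribed power of $n$.

If $R_{mk}\le H$, then by (3) the $\mathcal F_m$-measurable event
$$
B=\{R_{mk}\le H,\ A_{mk}\ge r_k(1-2\varepsilon)L/\mu_j-1\}
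$$
occurs. Since $\Pi_t$ is a supermartingale, $\mathbb E[\Pi_n;B]\le\mathbb E[\Pi_m;B]$. For $u>0$, apply Lemma A.1 to $f(y)e^{-uy}$, with $w_u=1-\int f(y)e^{-uy}\nu_k(dy)$. This gives
$$
\mathbb E[\Pi_m;B]\le e^{uH+1}n^{-w_ur_k(1-2\varepsilon)/\mu_j}.
$$
As $u\to\infty$, $w_u\to1-(1-p_k)f(0)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

For the lower bounds, we start with the probability that an arm is never drawn.

**Lemma A.4.** *There is $c>0$ such that $\mathbb P(S_{nk}=0)\ge cn^{-r_k/\mu_j}$ for all $n\ge1$.*

*Proof.* Put $U_t=r_j+\sum_{s\le t}\sum_{q\le N}\xi_{sj,q}$. Then
$$
\mathbb P(S_{nk}=0)=\mathbb E\prod_{t<n}(1+r_k/U_t)^{-N}\ge\mathbb E\exp\Big(-r_k\sum_{t<n}N/U_t\Big).
$$
Almost surely $U_t=N\mu_jt+o(t^{2/3})$, so $\sum_{t<n}N/U_t-L/\mu_j$ has a finite limit. Apply Fatou's lemma. ∎

The last lemma compares a rarely drawn arm with a pure birth process. The idea comes from the embedding of Athreya and Karlin (1968). The comparison also applies to batches and dependent arms, which that embedding does not cover.

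**Lemma A.5.** *Put $r=r_k$ and $\tau=L/\mu_j$, and let $0\le m_0\le r\tau$ be an integer. Let $\mathcal Y$ be a measurable set of finite sequences $(y_1,\dots,y_m)$, of possibly different lengths, satisfying*
$$
m_0\le m\le L^2,\qquad y_1=\dots=y_{m_0}=0,\qquad \sum_{i=m_0+1}^m\frac1{w_i}\le\sqrt L, \tag{4}
$$
*where $w_i=r+y_1+\dots+y_i$. Put $|\mathcal Y|=\sum_m\nu_k^{\otimes m}(\mathcal Y\cap[0,1]^m)$. There is a constant $C$ such that, for each small $\varepsilon>0$ and all large $n$,*
$$
\mathbb P\big((Y_{k,1},\dots,Y_{k,S_{nk}})\in\mathcal Y\big)\ge n^{-C\varepsilon}e^{-r\tau}\frac{(r\tau)^{m_0}}{m_0!}\,|\mathcal Y|-\zeta_n,
$$
*where $\zeta_n$ is negligible.*

*Proof.* Let $a=\lceil n^\varepsilon\rceil$. By Lemma A.4, requiring $S_{ak}=0$ costs a factor $n^{-O(\varepsilon)}$.

Modify the process as follows. Whenever $t\ge a$ and (2) fails at $t$, replace $T_t$ by $N\mu_jt$ in the selection probability of arm $k$. The original and modified processes can be coupled to agree until the first failure. By Lemma A.2, it suffices to treat the modified one.

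Put $h_t=\mu_j^{-1}\log(1+1/t)$. Suppose that $t\ge a$, $S_{tk}\le L^2$ and $R_{tk}=w$. Given $\mathcal F_t$, stage $t+1$ contains no draw of arm $k$ with probability at least
$$
\exp(-wh_t-C_1L^4t^{-4/3}).
$$
It contains exactly one such draw, with reward in $dy$, with probability at least
$$
wh_t(1-C_1t^{-1/3})\,\nu_k(dy).
$$
These bounds depend only on the history of arm $k$, so they can be multiplied by successive conditioning. Along a history with at most $L^2$ draws, the error factors have product $1-o(1)$.

Represent stages $a+1,\dots,n$ by consecutive intervals of lengths $h_a,\dots,h_{n-1}$. Their total length is $\tau'=\mu_j^{-1}\log(n/a)$. Place $m$ points in $[0,\tau']$, with gaps $x_0,\dots,x_m$ including the two end gaps. If every gap exceeds $h_a$, the points lie in distinct intervals. Summing over the stages at which the draws occur, the density of a sequence $y$ with respect to $\nu_k^{\otimes m}$, given $S_{ak}=0$, is at least half of
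$$
J(y)=\int_{\substack{x_0,\dots,x_m>h_a\\ x_0+\dots+x_m=\tau'}}\Big(\prod_{i=0}^{m-1}w_i\Big)\exp\Big(-\sum_{i=0}^mw_ix_i\Big)\,dx_1\cdots dx_m .
$$

We have $\prod_{i<m}w_i=(r/w_m)\,r^{m_0}\prod_{m_0<i\le m}w_i$. Regard the $x_i$ with $i>m_0$ as independent exponential variables with rates $w_i$. Their sum $H$ has mean at most $\sqrt L$, and $h_a\sum_iw_i=o(1)$. So with probability $1-o(1)$ they all exceed $h_a$ and $H\le\varepsilon L$. Given such values, the remaining integral equals
$$
\frac r{w_m}\,r^{m_0}e^{-r(\tau'-H)}\,\frac{\{\tau'-H-(m_0+1)h_a\}^{m_0}}{m_0!}.
$$
The expression in braces is at least $(1-O(\varepsilon))\tau$. Since $m_0=O(L)$ and $w_m=O(L^2)$, we obtain $J(y)\ge n^{-O(\varepsilon)}e^{-r\tau}(r\tau)^{m_0}/m_0!$. Integrate over $\mathcal Y$. ∎

## Appendix B Proofs of the Main Results

### B.1 Proof of Theorem 3.1

*Upper bound.* Fix $0<\theta<\theta^*$. By strict convexity, $\mathbb Ee^{\theta(\xi_2-\mu_1)}<1$. Take $\eta<\Delta/4$ so small that $\mathbb Ee^{\theta(\xi_2-c)}\le1$ for $c=\mu_1-3\eta$. Choose $s_0$ with $\gamma(s_0)\le\eta$.

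By Hoeffding's inequality, there is a constant $K$ such that, with probability at least $1-n^{-\kappa-1}$ for large $n$,
$$
|\bar Y_k(s)-\mu_k|\le\eta\quad\text{for }k=1,2\text{ and all }s>KL. \tag{5}
$$
On (5), the test rejects if both sample sizes exceed $KL$. Lemma A.3 with $f=1$ gives
$$
\mathbb P(S_{n1}\le KL)\le n^{-r_1p_1/\mu_2+o(1)}.
$$

Now suppose that (5) holds, $S_{n2}\le KL$, and the test accepts. Then $S_{n2}<s_0$ or $\bar Y_2(S_{n2})\ge c$. In both cases $\sum_{i\le S_{n2}}(Y_{2,i}-c)\ge-s_0$. By Lemma A.3 with $f(y)=e^{\theta(y-c)}$, this has probability at most
$$
e^{\theta s_0}n^{-r_2\{1-(1-p_2)e^{-\theta c}\}/\mu_1+o(1)}.
$$
Letting $\eta\downarrow0$ and then $\theta\uparrow\theta^*$ gives $\beta_n\le n^{-\kappa+o(1)}$.

*Lower bound.* For fixed $\rho\in[0,1]$ and $m_0=\lfloor\rho r\tau\rfloor$, Stirling's formula gives
$$
e^{-r\tau}\frac{(\rho r\tau)^{m_0}}{m_0!}=e^{-r(1-\rho)\tau+O(\log L)}. \tag{6}
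$$

Apply Lemma A.5 with $k=1$ and $\rho=1-p_1$, taking for $\mathcal Y$ the single sequence of $m_0$ zeros. By (6), this sequence is observed with probability at least $n^{-r_1p_1/\mu_2-o(1)}$. If $p_1=1$, then $S_{n1}=0$ and the test accepts. Otherwise $S_{n1}=m_0\to\infty$ and $\bar Y_1(S_{n1})=0$. Outside a negligible event $\bar Y_2(S_{n2})\ge\mu_2/2$, so the test again accepts.

It remains to show that $\beta_n\ge n^{-r_2\tilde p_2/\mu_1-o(1)}$. If $\tilde p_2=1$, this follows from Lemma A.4. Otherwise $p_2<1$ and $\theta^*<\infty$. For $c>\mu_1$ close to $\mu_1$, let $\theta_c>0$ solve $\mathbb Ee^{\theta_c(\xi_2-c)}=1$. Take $k=2$ and $\rho=(1-p_2)e^{-\theta_cc}$.

Let $\mathcal Y$ consist of the sequences that satisfy (4) and end at the first $m>m_0$ with $\sum_{i\le m}(y_i-c)\ge0$. To estimate $|\mathcal Y|$, generate the entries after the zeros from the tilted law $e^{\theta_c(y-c)}\nu_2(dy)$, whose mean exceeds $c$. By the strong law, $m=O(L)$ and $\sum_{m_0<i\le m}1/w_i=O(\log L)$ almost surely. So (4) holds with probability tending to one.

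The overshoot at $m$ is at most one, so $\sum_{m_0<i\le m}(y_i-c)\le cm_0+1$. Undoing the tilt gives
$$
|\mathcal Y|\ge(1-o(1))(1-p_2)^{m_0}e^{-\theta_c(cm_0+1)}=(1-o(1))e^{-\theta_c}\rho^{m_0}.
$$
By Lemma A.5 and (6), a sequence in $\mathcal Y$ is observed with probability at least $n^{-r_2(1-\rho)/\mu_1-o(1)}$. In that case $\bar Y_2(S_{n2})\ge c>\mu_1$ and $m_0\le S_{n2}\le L^2$, with $m_0\to\infty$. The test therefore accepts outside a negligible event. As $c\downarrow\mu_1$, we have $\theta_c\to\theta^*$ and $1-\rho\to\tilde p_2$. ∎

### B.2 Proof of Theorem 3.2

*Part (a).* We use a change of measure, as in Stein's lemma and in Lai and Robbins (1985). We may assume $I<\infty$.

Let $\mathbb P_0$ be the law of the process under $\nu^0$. Under $\mathbb P_0$, $R_{t1}=r_1$ and $T_t\to\infty$ almost surely. Hence $Z_{t1}\to0$, $S_{t1}=o(t)$ and $T_t\sim N\mu_2t$. Lévy's conditional Borel–Cantelli lemma gives
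$$
S_{n1}\sim A_{n1}\sim r_1L/\mu_2\qquad\mathbb P_0\text{-almost surely}.
$$
Also $\sum_tZ_{t1}^2<\infty$, so $X_{t1}\le1$ eventually.

Put $\pi(y)=\mathbb P(\xi_1=0\mid\xi_2=y)$. The restriction of $\nu$ to $\{\xi_1=0\}$ has density $\pi$ with respect to $\nu^0$. The selection probabilities are the same functions of the data under both laws. Hence the law of the data under $\nu$ dominates $\Lambda_n\,d\mathbb P_0$, where $\Lambda_n$ has one factor for each observed reward $\xi_{t1,q}$. This factor is $\pi(\xi_{t2,q})$ if $\xi_{t2,q}$ is also observed, and $1-p_1$ otherwise.

If $N=1$, all factors are of the second kind. If $N\ge2$, all but finitely many are of the first kind, with i.i.d. arguments of law $\nu_2$. By the strong law, $-L^{-1}\log\Lambda_n\to\kappa^*$ almost surely under $\mathbb P_0$. Thus, for every $\varepsilon>0$,
$$
\beta_n\ge\mathbb E_0[\Lambda_n;\text{accept}]\ge n^{-\kappa^*-\varepsilon}\{\mathbb P_0(\text{accept})-o(1)\}.
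$$

*Part (b): level.* Suppose that $\mu_1\le\mu_2$, and let $D_t=R_{t2}-R_{t-1,2}\in[0,N]$. Then
$$
\mathbb E\Big[\log\frac{T_t}{T_{t-1}}\,\Big|\,\mathcal F_{t-1}\Big]\le\frac{N\mu_2}{T_{t-1}}=\mathbb E\Big[\frac{D_t}{R_{t-1,2}}\,\Big|\,\mathcal F_{t-1}\Big].
$$
The inequality $\log(1+x)\ge x-x^2/(1+x)$ gives
$$
\log\frac{R_{t2}}{R_{t-1,2}}\ge\frac{D_t}{R_{t-1,2}}-N\Big(\frac1{R_{t-1,2}}-\frac1{R_{t2}}\Big).
$$
Hence $\log(1/Z_{t2})+N/R_{t2}$ is a nonnegative supermartingale. By the maximal inequality and the choice of $z$, (R1) has probability at most $\alpha/3$.

The process $\exp\{-\delta_nM_t+(1-e^{-\delta_n})G_t\}$ is also a supermartingale, and $1-e^{-\delta_n}\ge\delta_n(1-\delta_n)$. So (R3) has probability at most $\alpha/3$.

The $V_i$ are i.i.d., after extension by independent copies if only finitely many stages are marked. Apply the DKW inequality to $(Y_{1,i})$, to $(Y_{2,i})$ and, if $N\ge2$, to the second coordinates of $(V_i)$. Their empirical distribution functions stay within $\gamma_\alpha(s)$ of the true ones for all $s$, except with probability at most $3\sum_s\alpha/(15s^2)<\alpha/3$. On $[0,1]$ the same bound then holds for the means. On this event neither (R2) nor (R4) occurs, so the level is at most $\alpha$.

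*Part (b): power.* Fix a large $a$ and a small $\varepsilon>0$, and suppose that Algorithm 1 accepts. We discard events of total probability $O(n^{-a})$.

Since (R1) fails, $A_{n2}\ge zn$. Lemma A.1 with $f=1/2$ lets us assume $S_{n2}\ge zn/2$. Take $K$ so large that (5), with $\eta=\Delta/4$, fails with probability $O(n^{-a})$. Since (R2) fails, (5) forces $S_{n1}\le KL$. We may therefore use (2) and (3) with $k=1$. In particular, $Z_{t2}=1-o(1)$ uniformly for $n^\varepsilon\le t\le n$.

Let $m=\lceil n^{1-\varepsilon}\rceil$. Since (R3) fails at $t=n$ and $M_n\le S_{n1}$,
$$
2KL\ge G_n\ge(1-o(1))R_{m1}\,\varepsilon L/\mu_2.
$$
So $R_{m1}\le H$ for a constant $H$. Since (R3) also fails at $t=m$, and $G_m\ge(1-o(1))(1-2\varepsilon)r_1L/\mu_2$,
$$
M_m\ge s_n:=\lfloor(1-3\varepsilon)r_1L/\mu_2\rfloor.
$$
The first coordinates of $V_1,\dots,V_{s_n}$ therefore have sum at most $H$.

Let $N\ge2$. Since (R4) fails, the DKW inequality for $(Y_{2,i})$ lets us assume that the second coordinates have empirical distribution function within $o(1)$ of that of $\nu_2$. For large $n$, the empirical law of $V_1,\dots,V_{s_n}$ then lies in any prescribed closed weak neighbourhood of $\nu^0$. Moreover,
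$$
\mathrm{KL}(\nu^0\|\nu)=\int-\log\pi\,d\nu_2=I.
$$
By Sanov's bound and lower semicontinuity, for each finite $I'<I$ and all large $n$,
$$
\beta_n\le O(n^{-a})+e^{-s_nI'}.
$$
If $N=1$, the same argument applies with the point mass at zero and $\nu_1$ in place of $\nu^0$ and $\nu$. Let $a\to\infty$, $\varepsilon\downarrow0$ and $I'\uparrow I$. Together with part (a), this gives exponent $\kappa^*$. ∎

### B.3 Proof of Theorem 3.3

Fix $0<\varepsilon\le\Delta/16$, and put
$$
\Delta_\pm=\Delta\pm2\varepsilon,\qquad L'=\log(n/2),\qquad v_s=\sqrt{2L'/s}.
$$
Outside a negligible event, $|\bar Y_k(u)-\mu_k|\le\varepsilon$ for both arms and all $u\ge n/2-1$.

Let $i$ be an arm with $S_{ni}\ge n/2$, and let $j$ be the other arm. Let $s$ be the sample size of $j$ at the last pull of $i$. Comparing the indices in that round gives, for large $n$,
$$
\bar Y_j(s)+v_s\le\mu_i+2\varepsilon. \tag{7}
$$
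Even on the exceptional event, the comparison gives $v_s\le2$. Hence both sample sizes are always at least $L'/2$.

If $i=2$, Hoeffding's inequality bounds the probability of (7) by $\sum_se^{-4L'-2s\Delta_-^2}=O(n^{-4})$.

Suppose that $i=1$ and the test accepts. Put $W_u=\sum_{l\le u}(Y_{2,l}-\mu_1+2\varepsilon)$. Then (7) and acceptance imply
$$
W_s\le-s(v_s-4\varepsilon),\qquad W_u\ge0\ \text{ for some }u\ge s. \tag{8}
$$
If $v_s\le\Delta_+$, then $u\ge2L'/\Delta_+^2$. Summing $\mathbb P(W_u\ge0)\le e^{-2u\Delta_-^2}$ over such $u$ gives $O(n^{-4\Delta_-^2/\Delta_+^2})$.

There are $O(L)$ values of $s$ with $v_s>\Delta_+$. The process $e^{8\Delta_-W_u}$ is a supermartingale. For each such $s$, apply Hoeffding's inequality up to time $s$ and the maximal inequality afterwards. The probability of (8) is at most
$$
\exp\{-2s(v_s-\Delta_+)^2-8s\Delta_-(v_s-4\varepsilon)\}\le e^{-2sv_s^2}=e^{-4L'}.
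$$
Here we used $4\Delta_-\ge2\Delta_+$ and $\Delta_+^2\ge16\varepsilon\Delta_-$. Letting $\varepsilon\downarrow0$ proves the upper bound.

For the lower bound, take $0<\varepsilon<\mu_2$ and $s_n=\lceil2L/(\mu_2-\varepsilon)^2\rceil+1$. Suppose that the first $s_n$ rewards of arm 1 are zero and that $\bar Y_2(u)\ge\mu_2-\varepsilon$ for all $u$. With single pulls the two reward sequences are independent, so this has probability $c_\varepsilon(1-p_1)^{s_n}$ with $c_\varepsilon>0$. On this event, arm 1 is pulled at most $s_n$ times by round $n$. Hence $\widehat\Delta_n\le-(\mu_2-\varepsilon)$, and the test accepts for large $n$. Let $\varepsilon\downarrow0$. ∎

### B.4 Proof of Theorem 4.1

*Part (a).* We use the clock $\tau_n=\sum_{t<n}N/(T_t+2b_t)$, as in Zhang et al. (2008, Section 4). Put $W_{nk}=R_{nk}+b_n$. The reward $D$ collected by arm $k$ at stage $n+1$ has conditional mean $\mu_kW_{nk}(\tau_{n+1}-\tau_n)$. Therefore
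$$
\mathbb E[W_{nk}e^{-\mu_k\tau_n}]\le r_k+b_n. \tag{9}
$$

Fix $s\ge1$ and a small $\varepsilon>0$. With $x=D/W_{nk}\le N/b_n$, we have $(1+x)^{-s}\le1-s(1-\varepsilon)x$ as soon as $b_n\ge sN/\varepsilon$. From that stage on, $W_{nk}^{-s}e^{s(1-\varepsilon)\mu_k\tau_n}$ is a supermartingale. Since $s$ is arbitrary, outside a negligible event,
$$
W_{nk}\ge n^{-\varepsilon}e^{(1-\varepsilon)\mu_k\tau_n}. \tag{10}
$$

As $W_{n1}=O(n)$, (10) gives $\tau_n\le(1+O(\varepsilon))L/\mu_1$. By (9),
$$
\mu_2\,\mathbb ES_{n2}\le\mathbb EW_{n2}\le n^{\mu_2/\mu_1+O(\varepsilon)}.
$$
Conversely, the law of large numbers and (9) show that, with probability tending to one,
$$
\mu_2n/4\le W_{n1}+W_{n2}\le n^\varepsilon e^{\mu_1\tau_n}.
$$
Then $\tau_n\ge(1-2\varepsilon)L/\mu_1$, and (10) gives $S_{n2}\ge W_{n2}-r_2-b_n\ge n^{\mu_2/\mu_1-O(\varepsilon)}$. These bounds and Markov's inequality prove both allocation statements.

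The stages between $n/2$ and $n$ give $A_{nk}\ge c_1b_{\lfloor n/2\rfloor}$ for some $c_1>0$. By Lemma A.1 with $f=1/2$, both sample sizes exceed $c_1b_{\lfloor n/2\rfloor}/2$, except with probability exponentially small in $b_{\lfloor n/2\rfloor}$. By Hoeffding's inequality, all sample means of that size or larger are within $\Delta/4$ of their expectations, with an exception of the same form. Outside these exceptions, the test rejects for large $n$.

*Part (b).* Compare the alternative with the null $(x,\mu_2)$, where $0<x<\mu_2$. Each observation from arm 1 contributes a likelihood ratio of at least $\lambda=\min(\mu_1,1-\mu_1)$. Under this null, the event that the test accepts and $S_{n1}\le n^{x/\mu_2+\varepsilon}$ has probability at least some $c>0$ for large $n$. Hence
$$
\beta_n\ge c\,\lambda^{\,n^{x/\mu_2+\varepsilon}}.
$$
Both $x$ and $\varepsilon$ can be taken arbitrarily small. ∎

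### B.5 Proof of Corollary 4.2

Lemma A.4 and Lemma A.3 with $f=0$ give
$$
cn^{-r_k/\mu_j}\le\mathbb P(S_{nk}=0)\le n^{-r_k/\mu_j+o(1)}.
$$
These probabilities are summable exactly when $r_k>\mu_j$. ∎

## References

Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics* 39.

Audibert, J.-Y., Munos, R. and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.

Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

Durham, S. D., Flournoy, N. and Li, W. (1998). A sequential design for maximizing the probability of a favourable response. *Canadian Journal of Statistics* 26.

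Fan, L. and Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.

Janson, S. (2024). Almost sure and moment convergence for triangular Pólya urns. arXiv:2402.01299.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

May, C. and Flournoy, N. (2009). Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn. *Annals of Statistics* 37.

Mörters, P. and Ortgiese, M. (2008). Small value probabilities via the branching tree heuristic. *Bernoulli* 14.

Yang, L., Yan, X. and Jiang, D. (2026). Asymptotic theory and sequential testing for adaptive bandits. arXiv:2602.22768.

Zhang, L.-X., Hu, F., Cheung, S. H. and Chan, W. S. (2008). Multi-color randomly reinforced urn for adaptive designs. arXiv:0812.3699.

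Zhang, L.-X., Hu, F., Cheung, S. H. and Chan, W. S. (2011). Immigrated urn models: theoretical properties and applications. *Annals of Statistics* 39.
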